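# An Accelerated Trust Region Algorithm for Convex Piecewise Smooth LC¹ Optimization, with Complexity Polylogarithmic in the Number of Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a convex function on $\mathbb R^n$ with Lipschitz gradient, glued from $N$ unknown pieces with Lipschitz Hessians. The Hessian of $f$ itself may jump. We give a randomized nonmonotone trust region algorithm for such functions. It needs bounds on $N$, on the two Lipschitz constants and on the distance to a minimizer. With high probability it finds an $\varepsilon$-minimizer in $O(\varepsilon^{-2/7})$ evaluations of $f$, $\nabla f$ and $\nabla^2f$, up to a polylogarithmic factor. The number of pieces, the dimension and the Lipschitz constant of the gradient enter only through that factor. The exponent $2/7$ is known to be optimal already for one piece. If the pieces are quadratic, the whole cost is polylogarithmic.

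## 1. Introduction

We study the unconstrained problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is convex and $\nabla f$ is $L$-Lipschitz, so that in particular $f\in LC^1$. Second order information on such a function is carried by the Dini upper derivative

$$f''_D(x;d)=\limsup_{t\downarrow0}\ t^{-1}\big(\nabla f(x+td)-\nabla f(x)\big)^Td .$$

At almost every $x$ it equals $d^T\nabla^2f(x)d$.

Sun, de Sampaio and Yuan [15] built a trust region model from $f''_D$, and Zhou and Xu [18] gave a nonmonotone version of their algorithm. This raises the question of what the second order term gains globally. Near a solution, Newton-type methods converge superlinearly under semismoothness and regularity assumptions [14]. The global rate proved for a regularized semismooth Newton method by Alphonse et al. [1] corresponds to $O(\varepsilon^{-1})$ iterations on convex problems. Gradients alone give $O(\varepsilon^{-1/2})$ [13], and on the whole class no local information improves that exponent in high dimension [9].

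The usual $LC^1$ functions, such as quadratic penalties and augmented Lagrangians of smooth programs, have more structure: they are glued from finitely many smooth pieces. Suppose there are $N$ pieces with $\rho$-Lipschitz Hessians, and a minimizer lies within distance $D$ of the starting point.

For $N=1$, the method of Monteiro and Svaiter [11] needs about $(\rho D^3/\varepsilon)^{2/7}$ evaluations. In high dimension this is optimal whenever it is below $(LD^2/\varepsilon)^{1/2}$ [2], and randomization does not improve the exponent [8]. For unknown pieces, the closest results are those of Zhang and Sra [17] and of Lin and Zhang [10], who recover the rates of smooth *first order* methods. They allow $f$ to be nondifferentiable, and then a cost linear in $N$ can occur (see Section 4).

We prove that when $\nabla f$ is Lipschitz, the optimal *second order* rate survives and the dependence on $N$ is only polylogarithmic. For a failure probability $p\in(0,\tfrac12]$, put

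$$\Theta=2+\frac{LD^2+\rho D^3}{\varepsilon},\qquad \ell=\log\frac{nN\Theta}{p}.\tag{1.2}$$

Given $L,\rho,N,D$, our algorithm finds an $\varepsilon$-minimizer with probability at least $1-p$ in

$$\Big(1+\big(\rho D^3/\varepsilon\big)^{2/7}\Big)\,\ell^{O(1)}\tag{1.3}$$

exact evaluations of $f$, $\nabla f$ and $\nabla^2 f$ (Theorem 3.7). It is never told which piece is active. The power of $\ell$ is large, so this is a complexity result and not a proposal for computation.

The proof rests on a rigidity property. A Lipschitz map with few distinct Jacobians has nearly the same normalized mean divergence on small and on large balls. We apply this to proximal maps. It follows that, within a trust region and after regularization, the Hessian at *one* random point describes the function adequately at each relevant place and scale, except in polylogarithmically many directions. The algorithm finds these directions as it proceeds.

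The exceptional directions may change from place to place. For example, let $\psi\neq0$ be a $C^1$ piecewise quadratic function supported in $(-\frac12,\frac12)^2$. For large $C$, the function $C\|x\|^2+\sum_{j=2}^n\psi(x_1-j,x_j)$ is convex and has $O(n)$ pieces, yet its Hessian jumps have no common null vector.

Several ingredients come from earlier work. The outer iteration combines [11] with the fixed radius of Carmon et al. [5] and the damped momentum of Carmon et al. [4]. The direction update in the inner iteration adapts the modified perceptron of Blum et al. [3]. Playing concentration on the sphere against a number of pieces is in the spirit of Figiel, Lindenstrauss and Milman [7].

## 2. Algorithm and Basic Assumptions

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The letter $C$ and the $O$-notation stand for absolute constants. Two large absolute constants $C_0$ and $C_1$ are fixed in Lemma 3.3 and Theorem 3.7.

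The outer algorithm uses a fixed radius $\Delta$. It lowers a regularization parameter $\lambda$ until the step leaves the trust region or $\lambda$ reaches a prescribed floor. It does not require the values of $f$ to decrease.

**Algorithm ATR:**

**Step 0.** Given $x_0,\varepsilon,p,L,\rho,N,D$, set

$$\alpha=\min\Big\{\frac12,\Big(\frac{\varepsilon}{C_1\ell\rho D^3}\Big)^{2/7}\Big\},\quad \Delta=D\alpha^{3/2},\quad \Upsilon=6+\log(2\Theta),\quad \theta=\Upsilon^{-1/2},$$

with $\alpha=\frac12$ if $\rho=0$. Set $v_0=x_0$, $A_0=1/L$, $k:=0$.

**Step 1.** If $A_k\ge 2D^2/\varepsilon$, return $x_k$. Otherwise set

$$A_k'=\frac{A_k}{1-\alpha},\qquad \lambda_k=\frac1{\alpha^2A'_k},\qquad y_k=(1-\alpha)x_k+\alpha v_k .$$

Let $z:=y_k$. Let $\lambda$ be the least of the numbers $2^j\lambda_k$, $j=0,1,\dots$, with $\|\nabla f(y_k)\|\le2\lambda\Delta$.

**Step 2.** Apply Algorithm SUB below to the subproblem

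$$(SP)\qquad\min_u\ F(u):=\frac{f(y_k+2\Delta u)}{4\lambda\Delta^2}+\frac12\|u\|^2,\tag{2.1}$$

with $\bar u=(z-y_k)/(2\Delta)$, $\kappa=1+\Theta$, $\theta'=\theta/2$ and $p'=p\alpha/(2\Upsilon^2)$. If $u$ is its output, set $z:=y_k+2\Delta u$.

**Step 3.** If $\lambda>\lambda_k$ and $\|z-y_k\|<\Delta$, halve $\lambda$ and go to Step 2.

**Step 4.** Set $\gamma=\lambda_k/\lambda$, $A_{k+1}=(1-\gamma)A_k+\gamma A_k'$, and

$$x_{k+1}=\frac{(1-\gamma)A_kx_k+\gamma A'_kz}{A_{k+1}},\qquad v_{k+1}=v_k-\gamma\alpha A_k'\nabla f(z).$$

Increase $k$ by one and go to Step 1.

The inner algorithm receives a function $F$, a point $\bar u$, and numbers $\kappa\ge2$ and $\theta',p'\in(0,\frac12]$. Its parameters are

$$\ell'=\log\frac{nN\kappa}{p'\theta'},\quad q=\lceil C_0\ell'^3\rceil,\quad K=\lceil q\log_2\kappa\rceil,\quad P=1200K,$$

$$T=\lceil300KP^4\log(12P\kappa)\rceil,\quad r_0=\frac1{800N\kappa},\quad \nu=r_0\sqrt{\frac{p'}{8n}} .$$

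**Algorithm SUB:**

**Step 0.** Draw a standard Gaussian vector $\xi$. Set $u_0=\bar u+\nu\xi$ and $B=\nabla^2F(u_0)$. Write

$$\langle a,b\rangle=a^TBb,\qquad |a|=\langle a,a\rangle^{1/2},\qquad G(u)=B^{-1}\nabla F(u).$$

Orthogonality and the projections $\Pi_V$ refer to this inner product. Set $c:=u_0$ and $\delta:=2$.

**Step 1.** If $\delta\le\theta'^2/(2\kappa)$, return $c$. Otherwise begin a *stage* with $V:=\operatorname{span}\{c-u_0\}$ and $d:=0$.

**Step 2.** Compute a *trial point* $u=c+v+s$ with $v\in V$ and

$$|\Pi_VG(u)|\le\tfrac1{32}\sqrt{\delta/\kappa}.\tag{2.2}$$

Here $s=0$ if $d=0$. Otherwise $s$ is a positive multiple of $d$ such that

$$\delta/8\le\langle G(u),s\rangle\le\delta/4.\tag{2.3}$$

**Step 3.** Let $g=G(u)-\Pi_VG(u)$ and carry out the first case that applies.

- (i) If $|g|>P\sqrt\delta$, set $V:=V+\operatorname{span}\{g\}$ and $d:=0$.
- (ii) If $|s|>P\sqrt\delta$, set $V:=V+\operatorname{span}\{s\}$ and $d:=0$.
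- (iii) Otherwise set $d:=s-g/(8P^2)$.

**Step 4.** If the stage has produced fewer than $T$ trial points, go to Step 2. Otherwise replace $c$ by the trial point of least value, halve $\delta$, and go to Step 1.

In Step 2 the vectors $d$ and $s$ are always orthogonal to $V$. Condition (2.3) makes the trial point overshoot the minimizer along $d$. This overshoot drives the proof of Theorem 3.6.

For Algorithm ATR we assume the following.

**A1.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le D$.

**A2.** There are $C^2$ functions $f_1,\dots,f_N$ on $\mathbb R^n$ with $\rho$-Lipschitz Hessians such that $f(x)\in\{f_1(x),\dots,f_N(x)\}$ for every $x$.

The $f_i$ need not be convex, and nothing is assumed about the sets on which they are active. For Algorithm SUB we use the next assumption, which we shall verify for (2.1).

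**A3.** The function $F$ is 1-strongly convex, $\nabla F$ is $\kappa$-Lipschitz, and $\|\nabla F(\bar u)\|\le1$. Moreover $F$ satisfies A2 with pieces $F_i$ and a constant $\rho'\le1/(C_0\ell')$.

## 3. The Global Complexity of Algorithm ATR

We begin with the rigidity estimate. For a map $\Psi:\mathbb R^m\to\mathbb R^m$ define

$$b(z,\sigma)=\sigma^{-1}\,\mathbb E\big[\omega^T\Psi(z+\sigma\omega)\big],$$

where $\omega$ is uniform on the Euclidean unit sphere.

**Lemma 3.1.** *Let $m\ge2$ and let $\Psi$ be Lipschitz. Let $J_1,\dots,J_N$ be matrices of norm at most 1. Suppose that almost everywhere in the ball of radius $\sigma''$ about $z$, the Jacobian $D\Psi$ is within $\eta$ of some $J_i$. Then for $0<\sigma'\le\sigma''$,*

$$|b(z,\sigma'')-b(z,\sigma')|\le C\Big(\eta+\sqrt{\frac{\log 2N}{m}}\Big)\log\frac{\sigma''}{\sigma'}.\tag{3.1}$$

*Proof.* The function $b(\sigma)=b(z,\sigma)$ is locally Lipschitz. Write $J=D\Psi(z+\sigma\omega)$. For almost every $\sigma$, differentiation along rays gives $(\sigma b)'=\mathbb E\,\omega^TJ\omega$. The divergence theorem gives $(\sigma^mb)'=\sigma^{m-1}\mathbb E\operatorname{tr}J$. Eliminating $b$ from the two identities, we get

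$$\Big(1-\frac1m\Big)\sigma b'(\sigma)=\mathbb E\Big[\omega^TJ\omega-\frac{\operatorname{tr}J}m\Big].$$

The right side is at most $2\eta+\mathbb E\max_i|\omega^TJ_i\omega-\operatorname{tr}J_i/m|$ in absolute value. Each function $\omega^TJ_i\omega-\operatorname{tr}J_i/m$ is 2-Lipschitz on the sphere and has mean zero. By concentration on the sphere [16, Section 5.1], it exceeds $t$ in absolute value with probability at most $2e^{-mt^2/C}$. So the expected maximum is at most $C\sqrt{\log(2N)/m}$. Integration in $\sigma$ gives (3.1). ∎

From here through Theorem 3.6 we assume A3. Let $u_*$ be the minimizer of $F$ and $F_*=F(u_*)$. We need two standard facts.

First, the closed sets $\{F=F_i\}$ cover $\mathbb R^n$, so the union of their interiors is dense. By continuity,

$$\nabla F(u)\in\{\nabla F_1(u),\dots,\nabla F_N(u)\}\quad\text{for every }u.\tag{3.2}$$

Second, two locally Lipschitz maps have equal derivatives almost everywhere on the set where they agree [6, Section 3.1]. Hence almost everywhere $\nabla^2F$ equals $\nabla^2F_i$ for an index $i$ with $\nabla F=\nabla F_i$. The same holds for the composition of $F$ with any affine map.

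In particular, $B$ exists almost surely and $I\preceq B\preceq\kappa I$. Thus $\|a\|\le|a|\le\sqrt\kappa\,\|a\|$ for all $a$.

**Lemma 3.2.** *Let $\tau=p'\nu/(3N^2)$. With probability at least $1-p'$, we have $\|\nabla F(u_0)\|\le2$ and*

$$\|\nabla F(u_0+e)-\nabla F(u_0)-Be\|\le\|e\|/200\quad\text{whenever }\|e\|\le\tau.\tag{3.3}$$

*Proof.* All balls in this proof are Euclidean. Let $\Omega$ be the ball of radius $r_0$ about $\bar u$. By Markov's inequality, $\|u_0-\bar u\|\le r_0/2$ with probability at least $1-p'/2$. In that case $\|\nabla F(u_0)\|\le2$, and the closed ball $\Omega_0$ of radius $\tau$ about $u_0$ lies in $\Omega$.

Put $H_{ij}=\nabla^2F_i(\bar u)-\nabla^2F_j(\bar u)$. Since $\rho'\le1$, the matrix $\nabla^2F_i-\nabla^2F_j$ stays within $2r_0$ of $H_{ij}$ on $\Omega$. Call the pair $i,j$ *far* if $\|H_{ij}\|>4r_0$.

For a far pair, choose $a$ with $\|a\|=1$ and $|a^TH_{ij}a|=\|H_{ij}\|$, and let $h=a^T(\nabla F_i-\nabla F_j)$. On $\Omega$ the function $h$ is $\frac32\|H_{ij}\|$-Lipschitz. Its derivative along $a$ has constant sign and modulus at least $\frac12\|H_{ij}\|$. So the set $\{u\in\Omega:|h(u)|\le\frac32\|H_{ij}\|\tau\}$ meets each line parallel to $a$ in an interval of length at most $6\tau$. It therefore contains $u_0$ with probability at most $3\tau/\nu$.

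There are at most $N^2/2$ pairs. Hence, with probability at least $1-p'$, we have $\|u_0-\bar u\|\le r_0/2$ and no far pair has equal gradients anywhere in $\Omega_0$.

Assume this event. By (3.2), the nonempty closed sets $\Omega_0\cap\{\nabla F=\nabla F_i\}$ cover the connected set $\Omega_0$. Any two of them are therefore joined by a chain of intersecting sets, and intersecting sets belong to pairs that are not far. Consequently

$$\|\nabla^2F(u)-B\|\le4(N-1)r_0+2r_0\le1/200$$

almost everywhere in $\Omega_0$. This implies (3.3). ∎

We call the conclusion of Lemma 3.2 the *good event*. On it, $\|u_0-u_*\|\le2$ and $F(u_0)-F_*\le2$.

For a point $c$ and $\delta>0$, let $\mathcal G(c,\delta)$ be the convex set of all vectors $h$ such that

$$F(u)\ge F(c)+\langle h,u-c\rangle-2\delta\ \text{ for all }u,\qquad |\langle h,c-u_0\rangle|\le\sqrt\delta\,\|c-u_0\|.$$

The next lemma is the main step. It says that $F$ cannot be much flatter than $B$ in $q$ directions, nor much sharper than $B$ in $q$ directions.

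**Lemma 3.3.** *Let $C_0$ be large enough and assume the good event. Let $\theta'^2/(2\kappa)\le\delta\le2$, let $F(c)\le F_*+2\delta$, and let $E$ be a subspace of dimension $q$. Then neither of the following holds.*

*(a) $F(c+e)\le F_*+2\delta$ for all $e\in E$ with $|e|\le300\sqrt\delta$.*

*(b) $\Pi_E\,\mathcal G(c,\delta)$ contains all $e\in E$ with $|e|\le300\sqrt\delta$.*

*Proof.* Let the columns of $W$ be a basis of $E$ with $W^TBW=I$. Let $w=(c-u_0)/\|c-u_0\|$, or $w=0$ if $c=u_0$. Put $U=[W,w]$ and $m=q+1$. Then $\|U\|^2\le2$. On $\mathbb R^m$ define

$$\varphi(\zeta)=\delta^{-1}F(u_0+\sqrt\delta\,U\zeta),\qquad\Psi=(I+\nabla\varphi)^{-1}.$$

The proximal map $\Psi$ is 1-Lipschitz and has a Lipschitz inverse.

Put $z_0=\nabla\varphi(0)$, so that $\Psi(z_0)=0$. Put $z_1=(0,\dots,0,\|c-u_0\|/\sqrt\delta)$, so that $u_0+\sqrt\delta\,Uz_1=c$. Strong convexity gives $\|c-u_*\|\le2\sqrt\delta\le3$. Hence $\|z_1\|\le5/\sqrt\delta$. Also $\|z_0\|\le3/\sqrt\delta$. We use the three radii

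$$\sigma_0=\tau/\sqrt{2\delta},\qquad\sigma_1=300,\qquad\sigma_2=800/\sqrt\delta .$$

*Comparison of $z_0$ and $z_1$.* For almost every $z$,

$$D\Psi(z)=\big(I+U^T\nabla^2F_i(u)U\big)^{-1},\qquad u=u_0+\sqrt\delta\,U\Psi(z),$$

for some $i$ with $U^T\nabla^2F_i(u)U\succeq0$. If $\|z-z_0\|\le808/\sqrt\delta$, then $\|u-u_0\|\le1200$. Two such Jacobians with the same index $i$ differ by at most $4800\rho'$. So Lemma 3.1 applies with $\eta=4800\rho'$ on the balls of radius $\sigma_2$ about $z_0$ and $z_1$.

The logarithms of $\sigma_2/\sigma_0$ and $\sigma_2/\sigma_1$ are $O(\ell')$. Moreover $|b(z_0,\sigma_2)-b(z_1,\sigma_2)|\le\|z_0-z_1\|/\sigma_2\le1/100$. Therefore, for large $C_0$,

$$|b(z_0,\sigma_0)-b(z_1,\sigma_1)|\le\frac1{100}+C\ell'\Big(\rho'+\sqrt{\ell'/q}\Big)\le\frac1{10}.\tag{3.4}$$

*The value at $z_0$.* Let $M=U^TBU$ and $\zeta=\Psi(z_0+\sigma_0\omega)$. Then $\|\zeta\|\le\sigma_0$, and (3.3) gives

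$$\|(I+M)\zeta-\sigma_0\omega\|\le\sigma_0/100 .$$

So $b(z_0,\sigma_0)$ is within $1/100$ of $\operatorname{tr}(I+M)^{-1}/m$. The leading $q\times q$ block of $M$ is the identity, so $M-I$ has rank at most two. It follows that

$$\big|b(z_0,\sigma_0)-\tfrac12\big|\le\frac1{100}+\frac1m.\tag{3.5}$$

*The value at $z_1$.* Let $a\in\mathbb R^q$ with $\|a\|\le300$, and let $z=z_1+(a,0)$.

In case (a) we have $\varphi(z)\le\inf\varphi+2$. Since $\varphi(\Psi(z))+\frac12\|\Psi(z)-z\|^2\le\varphi(z)$, we obtain $\|\Psi(z)-z\|\le2$.

In case (b), choose $h\in\mathcal G(c,\delta)$ with $\Pi_Eh=\sqrt\delta\,Wa$. The vector $\pi=U^TBh/\sqrt\delta$ has the form $(a,t)$ with $|t|\le1$, and

$$\varphi(\zeta)\ge\varphi(z_1)+\pi^T(\zeta-z_1)-2\quad\text{for all }\zeta .$$

Take $\zeta=\Psi(z_1+\pi)$, so that $\nabla\varphi(\zeta)=z_1+\pi-\zeta$. Adding the inequality $\varphi(z_1)\ge\varphi(\zeta)+\nabla\varphi(\zeta)^T(z_1-\zeta)$ gives $\|\zeta-z_1\|^2\le2$. Hence $\|\Psi(z)-z_1\|\le1+\sqrt2\le3$.

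Put $\vartheta=1$ in case (a) and $\vartheta=0$ in case (b). Let $\omega_m$ be the last coordinate of $\omega$. In both cases the Lipschitz property of $\Psi$ yields

$$\|\Psi(z_1+\sigma_1\omega)-z_1-\vartheta\sigma_1\omega\|\le3+2\sigma_1|\omega_m| .$$

Therefore

$$|b(z_1,\sigma_1)-\vartheta|\le\frac1{100}+\frac2{\sqrt m}.\tag{3.6}$$

Since $|\vartheta-\frac12|=\frac12$ and $m\ge C_0$, the estimates (3.4)–(3.6) are contradictory for large $C_0$. ∎

The following lemma turns a long sequence of enlargements of $V$ into a ball of the kind just excluded.

**Lemma 3.4.** *Let $\xi_1,\dots,\xi_K$ satisfy $|\xi_j|\le2\sqrt{\kappa\delta}$. Suppose each $\xi_j$ has $|\cdot|$-distance at least $P\sqrt\delta$ from the span of its predecessors. Then there are a subspace $E$ of dimension $q$ and a vector $\mu\perp E$ such that*

$$\mu+\{e\in E:|e|\le300\sqrt\delta\}\subset\operatorname{conv}\{0,\xi_1,\dots,\xi_K\}.$$

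*Proof.* Regard $X=[\xi_1,\dots,\xi_K]$ as a map from Euclidean $\mathbb R^K$ to $(\mathbb R^n,|\cdot|)$. The product of its singular values is at least $(P\sqrt\delta)^K$. Each of them is at most $2\sqrt{K\kappa\delta}\le\frac12P\sqrt{\kappa\delta}$. If exactly $j$ of them are at least $\frac12P\sqrt\delta$, then $\kappa^{j/2}\ge2^K$, so $j\ge2q\ge q+1$.

Thus the image of the unit ball contains the ball of radius $\frac12P\sqrt\delta$ in some subspace $E'$ of dimension $q+1$. Let $\mu=\frac1{2K}\sum_j\xi_j$. The convex hull contains $\mu+Xa/(2K)$ whenever $\|a\|\le1$, and $P/(4K)=300$. Take for $E$ a $q$-dimensional subspace of $E'$ orthogonal to $\mu$. ∎

**Lemma 3.5.** *Suppose a stage begins with $F(c)\le F_*+\delta$. Then every point $u$ meeting the requirements of Step 2 of Algorithm SUB satisfies*

$$F(u)\le F_*+2\delta,\quad G(u)\in\mathcal G(c,\delta),\quad|u-c|\le2\sqrt{\kappa\delta},\quad|G(u)|\le2\sqrt{\kappa\delta}.\tag{3.7}$$

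*Such a point can be found with $O((1+\dim V)^2\log\kappa)$ evaluations of $F$ and $\nabla F$.*

*Proof.* Since $|v|\le|u-c|\le\sqrt\kappa\|u-c\|$, conditions (2.2) and (2.3) give

$$\langle G(u),u-c\rangle\le\delta/4+\sqrt\delta\,\|u-c\|/32 .$$

Strong convexity gives

$$F(u)+\tfrac12\|u-c\|^2\le F(c)+\langle G(u),u-c\rangle .$$

Together with $F(c)-F(u)\le\delta$, these imply $\|u-c\|\le2\sqrt\delta$ and $\langle G(u),u-c\rangle\le5\delta/16$. Hence $F(u)\le F_*+2\delta$, and $|G(u)|^2\le\|\nabla F(u)\|^2\le4\kappa\delta$.

The error at $c$ of the linearization of $F$ at $u$ is $F(c)-F(u)+\langle G(u),u-c\rangle\le2\delta$. Since $c-u_0\in V$, condition (2.2) gives $|\langle G(u),c-u_0\rangle|\le\sqrt\delta\|c-u_0\|$. This proves (3.7).

To find $u$ when $d\ne0$, scale $d$ so that $|d|=1$ and minimize

$$\Gamma(v,t)=F(c+v+td)-\tfrac3{16}\delta\log t,\qquad v\in V,\ t>0 .$$

At the minimizer, $\Pi_VG=0$ and $\langle G,td\rangle=3\delta/16$. So (3.7) applies to it, and it lies in the cylinder

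$$|v|\le2\sqrt{\kappa\delta},\qquad\tfrac1{32}\sqrt{\delta/\kappa}\le t\le2\sqrt{\kappa\delta}.$$

This cylinder has a bounded ratio of outer to inner radius, and the oscillation of $\Gamma$ on it is $O(\kappa^2\delta)$. For any fixed $a>0$, the ellipsoid method [12] therefore minimizes $\Gamma$ to within $\kappa^{-a}\delta$ in $O((1+\dim V)^2\log\kappa)$ evaluations.

In the norm $|\cdot|$, the function $\Gamma$ is $\kappa^{-1}$-strongly convex and $G$ is $\kappa$-Lipschitz. The computed point is thus within $\sqrt{2\kappa^{1-a}\delta}$ of the minimizer. It satisfies (2.2) and (2.3) if $a$ is a large enough absolute constant. When $d=0$, omit the variable $t$. ∎

**Theorem 3.6.** *Assume A3. With probability at least $1-p'$, Algorithm SUB returns a point $c$ with $\|\nabla F(c)\|\le\theta'$ after one evaluation of $\nabla^2F$ and $O(\ell'^{31})$ evaluations of $F$ and $\nabla F$.*

*Proof.* Assume the good event. We show by induction that $F(c)\le F_*+\delta$ at each visit to Step 1. This holds at the first visit. Consider a stage at whose beginning it holds.

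We first bound the number of enlargements of $V$. After case (i) of Step 3, the subspace $V$ contains $G(u)$. If this case occurred $K$ times, the corresponding vectors $G(u)$ would satisfy the hypotheses of Lemma 3.4. They belong to the convex set $\mathcal G(c,\delta)$ by (3.7), and so does $0$. This contradicts Lemma 3.3(b).

After case (ii), the subspace $V$ contains $u-c$. If this case occurred $K$ times, Lemma 3.4 would apply to the corresponding vectors $u-c$. By (3.7) and convexity, this contradicts Lemma 3.3(a) at the point $c+\mu$. So the stage uses at most $2K-1$ subspaces, each of dimension less than $2K$.

Now suppose that every trial point of the stage has $F(u)>F_*+\delta/2$. By (3.7) and strong convexity, $|u-u_*|\le2\sqrt{\kappa\delta}$. At every trial point we therefore have

$$\begin{aligned}-\langle g,u_*-c\rangle&=\langle G(u),u-u_*\rangle-\langle\Pi_VG(u),u-u_*\rangle-\langle G(u),s\rangle\\&\ge\frac\delta2-\frac\delta{16}-\frac\delta4\ \ge\ \frac\delta8 .\end{aligned}\tag{3.8}$$

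Fix one subspace $V$ and follow the quantity $\chi(d)=\langle d,u_*-c\rangle/|d|$ through the consecutive occurrences of case (iii).

At the first occurrence $s=0$, so (3.8) and $|g|\le P\sqrt\delta$ give $\chi(d)\ge\sqrt\delta/(8P)$. At each later occurrence, $s$ is a positive multiple of the preceding direction. By (3.8), the new direction satisfies $\langle d,u_*-c\rangle\ge\langle s,u_*-c\rangle>0$. In particular it is nonzero. By (2.3) and $|g|,|s|\le P\sqrt\delta$,

$$|d|^2=|s|^2-\frac{\langle g,s\rangle}{4P^2}+\frac{|g|^2}{64P^4}\le|s|^2-\frac\delta{64P^2}\le\Big(1-\frac1{64P^4}\Big)|s|^2 .$$

Thus $\chi$ grows each time by a factor of at least $\exp(1/(128P^4))$.

On the other hand, $\chi\le|u_*-c|\le\sqrt{2\kappa\delta}$. So each subspace serves at most $2+128P^4\log(12P\kappa)$ trial points. The stage then has fewer than $T$ trial points, which is a contradiction. Hence some trial point has $F(u)\le F_*+\delta/2$, and the induction is complete.

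At termination, $\|\nabla F(c)\|^2\le2\kappa\delta\le\theta'^2$. There are $O(\ell')$ stages. Since $K$ and $P$ are $O(\ell'^4)$, each stage has $T=O(\ell'^{21})$ trial points. Each trial point costs $O(\ell'^9)$ evaluations by Lemma 3.5. ∎

If the pieces are quadratic, then $\rho'=0$ under every scaling. Theorem 3.6 then shows that a strongly convex $C^1$ piecewise quadratic function can be minimized to any accuracy with a single Hessian and polylogarithmically many values and gradients.

**Theorem 3.7.** *Assume A1 and A2, let $\varepsilon>0$ and $p\in(0,\frac12]$, and let $C_1$ be large enough. Put $Q=1+(\rho D^3/\varepsilon)^{2/7}$ and define $\ell$ by (1.2). With probability at least $1-p$, Algorithm ATR returns a point $x$ with*

$$f(x)-f(x_*)\le\varepsilon$$

*after $O(Q\ell^3)$ evaluations of $\nabla^2f$ and $O(Q\ell^{34})$ evaluations of $f$ and $\nabla f$.*

*Proof.* Say that a call of Algorithm SUB *succeeds* if the conclusion of Theorem 3.6 holds for it. A successful call gives

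$$\|\nabla f(z)+\lambda(z-y_k)\|\le\lambda\theta\Delta.\tag{3.9}$$

We analyse the run for as long as all calls succeed.

*Assumption A3 holds at each call.* If iteration $k$ is carried out, then $A'_k<4D^2/\varepsilon$. Hence

$$\lambda\ge\lambda_k\ge\frac{\varepsilon}{4\alpha^2D^2}.\tag{3.10}$$

The function (2.1) is 1-strongly convex, and its gradient has Lipschitz constant $1+L/\lambda\le1+\Theta$. It has $N$ pieces, whose Hessians have Lipschitz constant

$$\rho'=\frac{2\rho\Delta}\lambda\le\frac{8\rho D^3\alpha^{7/2}}\varepsilon\le\frac8{C_1\ell}.$$

Since $\ell'=O(\ell+\log C_1)$, this is at most $1/(C_0\ell')$ for large $C_1$.

The condition $\|\nabla F(\bar u)\|\le1$ means $\|\nabla f(z)+\lambda(z-y_k)\|\le2\lambda\Delta$. At the first call of an iteration it holds by Step 1. After $\lambda$ has been halved, (3.9) and $\|z-y_k\|<\Delta$ bound the left side by $(2\theta+1)\lambda\Delta\le2\lambda\Delta$.

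*The number of iterations.* Put $f_*=f(x_*)$ and

$$\mathcal E_k=A_k\big(f(x_k)-f_*\big)+\tfrac12\|v_k-x_*\|^2 .$$

Then $\mathcal E_0\le D^2$. In Step 4 write $g=\nabla f(z)$ and $a=\gamma\alpha A'_k$. We have

$$A_{k+1}=A_k+a,\qquad a^2=\gamma A_k'/\lambda,\qquad A'_ky_k=A_kx_k+\alpha A'_kv_k .$$

Convexity gives

$$A_{k+1}f(x_{k+1})\le(1-\gamma)A_kf(x_k)+\gamma A'_kf(z),$$

$$A'_kf(z)\le A_kf(x_k)+\alpha A'_kf_*+A'_k\,g^T(z-y_k)+\alpha A'_k\,g^T(v_k-x_*).$$

Combine these inequalities, expand $\|v_{k+1}-x_*\|^2$, and use (3.9). This yields

$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k&\le\gamma A'_k\Big(g^T(z-y_k)+\frac{\|g\|^2}{2\lambda}\Big)\\&=\frac{\gamma A'_k}{2\lambda}\Big(\|g+\lambda(z-y_k)\|^2-\lambda^2\|z-y_k\|^2\Big)\\&\le\frac{\alpha D^2}2\Big(\theta^2-\frac{\|z-y_k\|^2}{\Delta^2}\Big).\end{aligned}$$

Let $n_k$ be the number of the first $k$ iterations in which $\gamma<1$. In those iterations $\|z-y_k\|\ge\Delta$ by Step 3. Since $\theta^2=1/\Upsilon$, we obtain

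$$0\le\mathcal E_k\le2D^2-\tfrac12n_k\alpha D^2\qquad\text{for }k\le2\Upsilon/\alpha.\tag{3.11}$$

In this range $n_k\le4/\alpha$.

The sequence $A_k$ is nondecreasing, and an iteration with $\gamma=1$ multiplies it by at least $e^\alpha$. If the algorithm has not stopped at index $k$, it follows that $k-n_k<\log(2\Theta)/\alpha$. So it stops after at most $\Upsilon/\alpha$ iterations. At that time (3.11) gives $f(x_k)-f_*\le2D^2/A_k\le\varepsilon$.

*The number of calls.* By (3.11) and $A_k\ge1/L$, both $f(x_k)$ and $f(v_k)$ are at most $f_*+2LD^2$. The same then holds for $f(y_k)$, so $\|\nabla f(y_k)\|\le2LD$. With (3.10) this gives $\|\nabla f(y_k)\|/(\lambda_k\Delta)\le8\Theta$. An iteration therefore makes at most $1+\log_2(8\Theta)\le2\Upsilon$ calls.

The total number of calls is at most $2\Upsilon^2/\alpha=O(Q\ell^3)$. Given the past, each call fails with probability at most $p'=p\alpha/(2\Upsilon^2)$. So all calls succeed with probability at least $1-p$. The evaluation counts now follow from Theorem 3.6. ∎

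## 4. The Role of Differentiability

We close by showing that some dependence on $\log N$ is necessary in (1.3), and that it becomes a dependence on $N$ without differentiability. The construction and its smoothing are classical [9, 12]. We only count the pieces. A *local query* at $x$ may return any information determined by the germ of the function at $x$.

**Proposition 4.1.** *Let $m\ge2$, $R\ge1$ and $n\ge m+1024m^5R^2$. Consider a randomized algorithm that makes fewer than $m$ local queries, and whose queries and output have norm at most $R$. In each of the following classes there is a convex function, with a minimizer of norm at most 1, on which its error exceeds $1/(2\sqrt m)$ with probability at least $3/4$:*

*(a) 1-Lipschitz functions with $m+1$ affine pieces;*

*(b) functions satisfying A1 and A2 with $x_0=0$, $D=1$, $L=32m^{3/2}$, $\rho=0$ and $N=2^{m+1}$.*

*Proof.* Let $a_1,\dots,a_m$ be a uniformly random orthonormal system in the Euclidean inner product. Let $\beta=1/(4m^{3/2})$ and

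$$h_t(x)=\max\Big\{-\frac1{\sqrt m},\ \max_{i\le t}\,(a_i^Tx-i\beta)\Big\},\qquad \tilde h_t(x)=\min_y\Big\{h_t(y)+\frac4\beta\|x-y\|^2\Big\}.$$

Both $h_m$ and $\tilde h_m$ attain their minimum $-1/\sqrt m$ at $-\sum_ia_i/\sqrt m$, and $\tilde h_m\ge h_m-\beta/16$.

The function $h_m$ belongs to class (a). The gradient of $\tilde h_m$ is $8/\beta$-Lipschitz. By duality, $\tilde h_m(x)$ is the maximum over a simplex with $m+1$ vertices of a strictly concave quadratic function whose linear part is affine in $x$. Each face of the simplex contributes one quadratic piece. So $\tilde h_m$ belongs to class (b).

We may assume that the algorithm queries $x^1,\dots,x^{m-1}$ and outputs $x^m$. Answer the $t$-th query with $h_t$ in case (a) and with $\tilde h_t$ in case (b). Then $x^t$ depends only on $a_1,\dots,a_{t-1}$ and on the algorithm's own randomness. Hence $\mathbb E(a_i^Tx^t)^2\le R^2/(n-m)$ for $i\ge t$. By Chebyshev's inequality and a union bound, with probability at least $3/4$,

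$$|a_i^Tx^t|\le\beta/4\qquad\text{for all }i\ge t .$$

On this event, $h_t=h_m$ within distance $\beta/4$ of $x^t$. The minimizing $y$ in the definition of $\tilde h_t(x)$ lies within $\beta/8$ of $x$, so $\tilde h_t=\tilde h_m$ near $x^t$. All the answers are therefore correct for $h_m$, respectively $\tilde h_m$. Finally,

$$h_m(x^m)\ge\tilde h_m(x^m)\ge-m\beta-\frac\beta4-\frac\beta{16}>-\frac1{2\sqrt m}.$$

Averaging gives a fixed orthonormal system with the stated failure probability. ∎

Take $R$ polynomial in $m$, the least admissible $n$, and $\varepsilon=1/(2\sqrt m)$. In case (b) we then have $\log(n\Theta)=O(\log\log N)$, while $\log_2N-1$ queries are needed. In case (a), where $N=m+1$, the same argument requires $N-1$ queries. The best power of $\log N$ in (1.3) remains open.
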